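# The mean consistency of density estimators under arbitrary known noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet estimators are known to be mean $L_p$-consistent, without smoothness assumptions, for certain independent additive noises. We determine for which noises such consistency is possible at all. An i.i.d. sample from a density on $\mathbb R$ is observed through an arbitrary known Markov kernel. For each $1\le p\le\infty$, we prove that some estimator is mean $L_p$-consistent for every density in $L_p$ (uniformly continuous if $p=\infty$) if and only if identification is stable under a vanishing contamination. When $1<p<\infty$ and the conditional laws of the measurement error are tight, this reduces to identifiability, and a linear wavelet estimator suffices. For $p=1$ it does not. If the noise is Gaussian and its variance takes one of two positive values according to the signal, every density is identifiable. Yet if the larger variance occurs on a nowhere dense set of positive measure, no estimator has a smaller worst-case limiting $L_1$ risk than the zero function.

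**Keywords:** density estimation; wavelet; $L_p$ norm; consistency; identifiability; signal-dependent noise

## 1 Introduction

Wavelet methods give optimal or nearly optimal estimators of a density that lies in a Besov ball [1, 2]. Regularity is hard to verify, however: neither continuity nor square integrability of a density can be decided almost surely from the data [3]. One therefore asks for mean consistency, that is, for $E\|\hat f_n-f\|_p\to0$ for every density $f\in L_p(\mathbb R)$. With noisy data, the law of the observations must at least determine $f$. The basic question is what else is needed.

In 1989, Devroye [4] proved $L_1$-consistency for independent additive noise whose characteristic function is nonzero almost everywhere. Chacón and Rodríguez-Casal [5] treated wavelet estimators without noise. In 2015, Geng and Wang [6] obtained mean $L_p$-consistency of wavelet estimators for independent additive noise whose characteristic function has a polynomial lower bound. For $1\le p<2$, they also assumed that $f\in L_2$ and that $f$ has a known compact support. Further results on this model are in [7]. In applications the noise often depends on the signal [8], and the data then follow a general mixture model. Robbins [9] and Blum and Susarla [10] estimated an identifiable mixing distribution under continuity conditions on the kernel. In 2021, Devroye and Dytso [11] stated that, for discrete observations, identifiability alone gives $L_1$-consistency for all densities. We shall see that this statement fails in general.

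Two abstract theories are related to the question. Le Cam and Schwartz [12] described estimable parameters through a uniform structure built from samples of all sizes, and Dembo and Peres [13] gave a topological criterion for testing. A gap between identifiability and estimability in deconvolution is discussed in [14]. In the theory of ill-posed problems, Vinokurov, Petunin and Plichko [15] showed that an injective operator on a separable Banach space has a regularizable inverse exactly when the range of its adjoint is norming; see [16]. This is automatic in reflexive spaces, but it can fail for integral operators with smooth kernels [17]. Their criterion concerns a whole linear space, and it turns out not to be the right one for densities.

This paper answers the question for every known noise. Section 2 contains the preliminaries. Section 3 gives the main result: a contamination modulus determines the best worst-case limiting risk within a factor of two, and consistent estimators exist exactly when it vanishes. In Section 4, under a mild condition at infinity and for $1<p<\infty$, we construct a consistent linear wavelet estimator whenever the model is identifiable. The last section shows that identifiability is not sufficient for $p=1$, for $p=\infty$, or without that condition. It also settles the Gaussian model with two variances, and gives a model in which consistency is possible although the norming condition fails.

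## 2 Noise kernel and wavelet projection

Let $L_{(p)}=L_1(\mathbb R)\cap L_p(\mathbb R)$ for $1\le p<\infty$, and let $L_{(\infty)}=L_1(\mathbb R)\cap C_0(\mathbb R)$. These are separable Banach spaces under the norm
$$\|h\|_{(p)}=\max\{\|h\|_1,\|h\|_p\},$$
which is nondecreasing in $p$ by interpolation. We denote by $D_p$ the closed convex set of probability densities in $L_{(p)}$. Thus $D_1$ consists of all densities, and $D_\infty$ of the uniformly continuous ones. Lebesgue measure is written $|A|$.

**Definition 2.1** A *noise kernel* is a Markov kernel $K$ from $\mathbb R$ to a measurable space $\mathcal Y$. The pairs $(X_i,Y_i)$ are i.i.d., $X_i$ has density $f$, and $Y_i$ has law $K(x,\cdot)$ given $X_i=x$. The kernel is known, and only $Y_1,\dots,Y_n$ are observed. For $h\in L_1$ and bounded measurable $v$, put
$$Th=\int K(x,\cdot)h(x)\,dx,\qquad Kv(x)=\int v(y)K(x,dy).$$
We call $D_p$ *identifiable* if $T$ is injective on it.

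We define $T\nu$ in the same way for a finite measure $\nu$. The law of $Y_i$ is $Tf$, and $E_fv:=E_fv(Y_1)=\int fKv$. In the total variation norm, $\|Th\|_{TV}\le\|h\|_1$. If $Th=0$, then $\int h=0$. Normalizing $h^+$ and $h^-$ therefore shows that $D_p$ is identifiable if and only if $T$ is injective on $L_{(p)}$.

**Condition P** There are measurable sets $\mathcal Y_1\subset\mathcal Y_2\subset\cdots$ with union $\mathcal Y$ such that, for each $l$, $K(x,\mathcal Y_l)\to0$ as $|x|\to\infty$.

This condition involves no continuity. It holds whenever $Y=X+\epsilon$ and the conditional laws of $\epsilon$ given $X=x$ form a tight family. It is not assumed in the main theorem.

**Definition 2.2** For $V\subset D_p$, let $[V]$ be the set of $f'\in D_p$ such that $Tg_m\to Tf'$ in total variation for some sequence $g_m\in V$.

Part (i) below is a case of the theorem of Le Cam and Kraft [18].

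**Lemma 2.3** *Let $V\subset D_p$ be nonempty and convex, and put $s_V(v)=\sup_{g\in V}E_gv$.*

(i) *A density $f'\in D_p$ lies in $[V]$ if and only if $E_{f'}v\le s_V(v)$ for all measurable $v$ with $|v|\le1$.*

(ii) *In* (i), *a countable family of functions $v$, depending only on $V$, suffices.*

*Proof* Let $\lambda=Tg_0$ for a strictly positive density $g_0$. Every $Th$ is absolutely continuous with respect to $\lambda$, so (i) is the Hahn–Banach theorem in $L_1(\lambda)$. The open sets $\{f':E_{f'}v>s_V(v)\}$ cover the separable metric space $D_p\setminus[V]$. A countable subcover gives (ii). □

Fix a continuous, compactly supported orthonormal scaling function $\varphi$, such as one of Daubechies. Put $\varphi_{jk}=2^{j/2}\varphi(2^j\cdot-k)$, $\alpha_{jk}=\int f\varphi_{jk}$ and
$$P_jf=\sum_{|k|\le4^j}\alpha_{jk}\varphi_{jk}.$$

**Lemma 2.4** *If $1\le p\le\infty$ and $f\in L_{(p)}$, then $\|P_jf-f\|_{(p)}\to0$.*

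*Proof* The sum over all $k\in\mathbb Z$ converges to $f$ in $L_1$ and in $L_p$; see [2] or [6, Lemma 2.5]. The terms with $|k|>4^j$ define an integral operator with kernel bounded by $C2^jI\{|x-y|\le C2^{-j}\}$, and they involve $f(y)$ only for $|y|\ge2^j-C$. By Young's inequality, their sum tends to zero in both norms. □

**Lemma 2.5** (Hoeffding's inequality) *If $|v|\le1$ and $t>0$, then*
$$P_f\Big(\Big|\frac1n\sum_{i=1}^nv(Y_i)-E_fv\Big|>t\Big)\le2e^{-nt^2/2}.$$

## 3 Mean consistency for arbitrary noise

In this section $K$ is arbitrary and $1\le p\le\infty$. We estimate $\Lambda f$, where $\Lambda$ is a bounded linear map from $L_{(p)}$ to a separable Banach space. Estimation of $f$ in $L_p$ norm corresponds to the inclusion $\Lambda:L_{(p)}\to L_p$. A single wavelet coefficient is another possible choice. An estimator $\hat\Lambda_n$ is a measurable function of $Y_1,\dots,Y_n$ with values in the target space. Put
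$$R^*=\inf_{(\hat\Lambda_n)}\ \sup_{f\in D_p}\ \limsup_{n\to\infty}E_f\|\hat\Lambda_n-\Lambda f\|.\tag{1}$$
The limit is taken for each fixed $f$, so no uniformity in $f$ is required.

For $f\in D_p$ and $r>0$, define
$$B_r(f)=\{g\in D_p:\|g-f\|_{(p)}\le r\},\qquad V_r(f)=\{g\in B_{2r}(f):g\ge(1-r)f\}.$$
For $p=1$ and $r<1$, the set $V_r(f)=\{(1-r)f+rg:g\in D_1\}$ is Huber's contamination neighborhood [19], restricted to densities.

**Definition 3.1** The *contamination modulus* is
$$\omega(f)=\lim_{r\downarrow0}\ \sup_{f'\in[V_r(f)]}\|\Lambda(f'-f)\|,\qquad\omega^*=\sup_{f\in D_p}\omega(f).$$

It measures how far from $f$ a density can be while remaining indistinguishable from slight contaminations of $f$. For the risk (1), it plays the part that the modulus of Donoho and Liu [20] plays for minimax rates. We first show that contamination may be replaced by arbitrary small perturbations.

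**Lemma 3.2** *For every $f\in D_p$,*
$$\omega(f)=\lim_{r\downarrow0}\ \sup_{f'\in[B_r(f)]}\|\Lambda(f'-f)\|.$$

*Proof* One inequality follows from $V_r(f)\subset B_{2r}(f)$. For the other, let $f'\in[B_r(f)]$ and take $g_m\in B_r(f)$ with $Tg_m\to Tf'$. Put
$$\eta=r+\|\min(f,r)\|_1,\qquad r'=\eta\,(2+\|f\|_{(p)}).$$
Both numbers tend to zero with $r$.

After passing to a subsequence, there are nonnegative $z_m,z\in L_{(p)}$ of norm at most $\eta$ such that
$$g_m+z_m\ge f,\qquad z_m\to z\ \text{ weakly in }L_1.$$
For $p=\infty$, take $z_m=z=\min(f,r)$. For $p<\infty$, take $z_m=(f-g_m)^+$. Since $0\le z_m\le f$, the Dunford–Pettis theorem gives a weakly convergent subsequence. Its limit has norm at most $r$, because balls of $L_{(p)}$ are convex and closed in $L_1$.

Let $s_m=\int z_m$, $s=\int z$ and
$$g_m'=\frac{g_m+z_m}{1+s_m},\qquad f''=\frac{f'+z}{1+s}.$$
Then $g'_m\ge(1-\eta)f$ and $\|g'_m-f\|_{(p)}\le r'$, so $g'_m\in V_{r'}(f)$. Moreover, $E_{g'_m}v\to E_{f''}v$ for every bounded $v$. Lemma 2.3 gives $f''\in[V_{r'}(f)]$. Since $f'-f=(1+s)(f''-f)+sf-z$,
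$$\|\Lambda(f'-f)\|\le(1+\eta)\sup_{g\in[V_{r'}(f)]}\|\Lambda(g-f)\|+r'\|\Lambda\|.$$
Letting $r\to0$ completes the proof. □

**Theorem 3.3** *For every noise kernel, every $1\le p\le\infty$ and every $\Lambda$ as above,*
$$\tfrac12\,\omega^*\le R^*\le\omega^*.\tag{2}$$
*The following statements are equivalent:*

(a) *some estimator converges to $\Lambda f$ in probability for every $f\in D_p$;*

(b) *some estimator satisfies $E_f\|\hat\Lambda_n-\Lambda f\|\to0$ for every $f\in D_p$;*

(c) *$\omega(f)=0$ for every $f\in D_p$.*

*Moreover, there is a $D_p$-valued estimator $\hat f_n$, depending only on $K$ and $p$, such that for all $\Lambda$ and all $f\in D_p$,*
$$\limsup_{n\to\infty}E_f\|\Lambda(\hat f_n-f)\|\le\omega(f),\qquad\limsup_{n\to\infty}\|\Lambda(\hat f_n-f)\|\le\omega(f)\quad\text{a.s.}\tag{3}$$

*Proof* (i) *Upper bound.* Let $\{f_m\}$ be dense in $D_p$, and list the balls $B_{1/l}(f_m)$ as $W_1,W_2,\dots$. For each $i$, let $v_{i1},v_{i2},\dots$ be the functions given by Lemma 2.3(ii) for $W_i$. An index $i\le n$ is *accepted* if
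$$\frac1n\sum_{t=1}^nv_{il}(Y_t)\le s_{W_i}(v_{il})+n^{-1/4}\quad\text{for all }l\le n.$$
For $0\le J\le n$, put
$$C_{n,J}=\{g\in D_p:\ \|g\|_{(p)}\le n,\ \ g\in[W_i]\text{ for every accepted }i\le J\}.$$
The set $C_{n,0}$ contains the density $(1-|x|)^+$. Let $J_n$ be the largest $J$ with $C_{n,J}\ne\emptyset$. Choose $\hat f_n\in C_{n,J_n}$ by a rule that depends only on $n$ and the set of accepted indices. There are finitely many such sets, so $\hat f_n$ is measurable.

Fix $f\in D_p$. Let $G_n$ be the event that, for all $i,l\le n$, the sample mean of $v_{il}$ is within $n^{-1/4}$ of $E_fv_{il}$. By Lemma 2.5,
$$P_f(G_n^c)\le2n^2e^{-\sqrt n/2}.\tag{4}$$
On $G_n$, every $i\le n$ with $f\in[W_i]$ is accepted. If $f\notin[W_i]$, then $E_fv_{il}>s_{W_i}(v_{il})$ for some $l$. Such an index is rejected on $G_n$ for all $n$ beyond a nonrandom bound.

Given $r>0$, choose $i_0$ with $f\in W_{i_0}\subset B_r(f)$. For all $n$ beyond a nonrandom bound, on $G_n$, the accepted indices $i\le i_0$ are exactly those with $f\in[W_i]$, and $f\in C_{n,i_0}$. Hence $J_n\ge i_0$ and
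$$\hat f_n\in[W_{i_0}]\subset[B_r(f)].$$
On $G_n^c$, the error is at most $\|\Lambda\|(n+\|f\|_{(p)})$. Now (4), the Borel–Cantelli lemma and Lemma 3.2 give (3). This proves $R^*\le\omega^*$ and (c)⇒(b). The implication (b)⇒(a) is clear.

(ii) *Lower bound.* For $c\in\{1,\infty\}$, let $d(a,b)=\min\{c,\|a-b\|\}$. Fix an estimator and put $R_n(g)=E_g\,d(\hat\Lambda_n,\Lambda g)$. We claim that, for $0<\rho<\infty$,
$$\limsup_{n\to\infty}R_n(g)<\rho\ \text{ for all }g\in D_p\quad\Longrightarrow\quad\min\{c,\omega^*\}\le2\rho.\tag{5}$$
With $c=\infty$, this gives the first inequality in (2). With $c=1$ and $\rho\to0$, it gives (a)⇒(c).

Suppose that $Tg_m\to Tg$ in total variation and $b_m\to b$. For fixed $n$, the $n$-fold product laws also converge in total variation. Truncating the loss and using monotone convergence, we obtain
$$E_g\,d(\hat\Lambda_n,b)\le\liminf_{m\to\infty}E_{g_m}d(\hat\Lambda_n,b_m).\tag{6}$$

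Fix $f\in D_p$ and $0<t<1$, and consider the complete metric space
$$F=\{g\in D_p:g\ge(1-t)f\}.$$
The sets $F_N=\{g\in F:R_n(g)\le\rho\text{ for all }n\ge N\}$ cover $F$, and they are closed by (6). By Baire's theorem, some $F_N$ has an interior point $g_0$ relative to $F$. For small $s>0$, the density $g=(1-s)g_0+sf$ is still an interior point, and
$$g\ge(1-t+st)f.$$
Take any $r\le st$ so small that $F\cap B_{2r}(g)\subset F_N$.

Let $f'\in[V_r(f)]$, and choose $f'_m\in V_r(f)$ with $Tf'_m\to Tf'$. Define
$$g_m=g+(1-t)(f'_m-f),\qquad g'=g+(1-t)(f'-f).$$
Since $f'_m-f\ge-rf$, we have $g_m\in F\cap B_{2r}(g)\subset F_N$. Since $g\ge(1-t)f$, we have $g'\in D_p$. Also $Tg_m\to Tg'$. Hence (6) gives, for every $n\ge N$,
$$E_{g'}d(\hat\Lambda_n,\Lambda g)\le\liminf_{m\to\infty}E_{g_m}d(\hat\Lambda_n,\Lambda g)\le\rho+2r\|\Lambda\|.$$
On the other hand, $R_n(g')\le\rho$ for large $n$. The triangle inequality yields
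$$\min\{c,(1-t)\|\Lambda(f'-f)\|\}=d(\Lambda g',\Lambda g)\le2\rho+2r\|\Lambda\|.$$
Take the supremum over $f'$, let $r\to0$, and then let $t\to0$. As $f$ was arbitrary, (5) follows. □

**Remark** Eventually correct tests and category arguments are familiar from [3, 13, 15]. Here the category argument is applied to the densities lying above $(1-t)f$, and Lemma 3.2 makes the resulting obstruction match the upper bound. The estimator in (3) proves existence and is not meant for computation.

For the $L_1$ loss, the criterion takes a simpler form.

**Corollary 3.4** *An estimator with $E_f\|\hat f_n-f\|_1\to0$ for every density $f$ exists if and only if the following holds. Whenever $f,f_k$ are densities, $0<r_k<1$, $r_k\to0$ and*
$$E_{f_k}v\ge(1-r_k)E_fv\quad\text{for all bounded }v\text{ with }Kv\ge0\text{ a.e.},\tag{7}$$
*one has $\|f_k-f\|_1\to0$.*

*If Condition P holds and $x\mapsto K(x,\cdot)$ is continuous in total variation, then* (7) *is equivalent to*
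$$Tf_k=(1-r_k)Tf+r_kT\nu_k\quad\text{for some probability measure }\nu_k\text{ on }\mathbb R.\tag{8}$$

*Proof* By Lemma 2.3, $f'\in[V_r(f)]$ if and only if
$$E_{f'}v\ge(1-r)E_fv+r\operatorname{ess\,inf}Kv$$
for all bounded $v$. This inequality is unchanged when a constant is added to $v$. Thus (7) says that $f_k\in[V_{r_k}(f)]$, and Theorem 3.3 gives the first assertion.

For the second, we show that the total variation limits of laws $Tg_m$, $g_m\in D_1$, are exactly the laws $T\nu$. Given $\nu$, let $g_m$ be its convolution with the uniform density on $[0,1/m]$. Then $Tg_m\to T\nu$ by continuity and dominated convergence. Conversely, let $Tg_m\to Q$, and pass to a subsequence along which $g_m$ converges vaguely to a measure $\nu$. For measurable $B\subset\mathcal Y_l$, the function $K(\cdot,B)$ is in $C_0(\mathbb R)$, so $Q(B)=T\nu(B)$. Hence $Q=T\nu$ and $\nu(\mathbb R)=1$. □

**Remark** The measure $\nu_k$ in (8) may be singular. For the kernels in the second assertion, identifiability of all probability measures is therefore sufficient. This covers Poisson mixtures, after extending the kernel to $x<0$ by symmetry. Section 5 shows that identifiability of all densities is not sufficient.

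## 4 Wavelet estimator and additive noise model

We now construct linear wavelet estimators. An unbiased estimator of $\alpha_{jk}$ need not exist, so we solve $Kv=\varphi_{jk}$ only approximately. For bounded $u$ and $1\le p<\infty$, put
$$N_p(u)=\sup\Big\{\Big|\int uh\Big|:\|h\|_{(p)}\le1\Big\}.$$
Suppose that exponents $1\le p_j<\infty$ and bounded measurable functions $v_{jk}$ satisfy
$$N_{p_j}(Kv_{jk}-\varphi_{jk})\le2^{-3j},\qquad j\ge0,\quad|k|\le4^j.\tag{9}$$
Let $M_j=\max_k\sup|v_{jk}|$. Let $j=j(n)$ be the largest integer in $[0,n]$ with $2^{3j}M_j\le\sqrt n$, or zero if there is none. Then $j(n)\to\infty$. Define
$$\hat f_n=\sum_{|k|\le4^j}\hat\alpha_{jk}\varphi_{jk},\qquad\hat\alpha_{jk}=\frac1n\sum_{i=1}^nv_{jk}(Y_i).\tag{10}$$
Below, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $\varphi$.

**Lemma 4.1** *Assume* (9). *If $1\le p\le\infty$, $f\in D_p$ and $p_j\le p$ for all large $j$, then the estimator* (10) *satisfies $E_f\|\hat f_n-f\|_{(p)}\to0$.*

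*Proof* We have $\sum_{|k|\le4^j}\|\varphi_{jk}\|_{(p)}\lesssim2^{5j/2}$. Let $n$ be large.

(i) *Bias term.* By (9), $|E_f\hat\alpha_{jk}-\alpha_{jk}|\le2^{-3j}\|f\|_{(p)}$. Hence
$$\|E_f\hat f_n-f\|_{(p)}\lesssim\|P_jf-f\|_{(p)}+2^{-j/2}\|f\|_{(p)},$$
which tends to zero by Lemma 2.4.

(ii) *Stochastic term.* Since $E_f|\hat\alpha_{jk}-E_f\hat\alpha_{jk}|\le M_j/\sqrt n\le2^{-3j}$, we get
$$E_f\|\hat f_n-E_f\hat f_n\|_{(p)}\lesssim2^{-j/2}\to0.\qquad\square$$

**Theorem 4.2** *Let $K$ satisfy Condition P, and let $1<p<\infty$. The following statements are equivalent:*

(a) *$D_p$ is identifiable;*

(b) *some estimator is $L_p$-consistent in probability for every $f\in D_p$;*

(c) *an estimator of the form* (10) *satisfies $E_f\|\hat f_n-f\|_{(p)}\to0$ for every $f\in D_p$.*

*If $D_1$ is identifiable, a single estimator* (10) *has property* (c) *for all $1<p\le\infty$.*

*Proof* The implications (c)⇒(b)⇒(a) are clear. Assume (a), and let $1/p+1/q=1$. Let $\mathcal U$ be the space of bounded Borel functions tending to zero at infinity, with the seminorm $N_p$. We have $N_p(u)\le\min\{\|u\|_\infty,\|u\|_q\}$. By Condition P,
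$$\mathcal M=\{Kv:v\text{ is bounded and vanishes outside some }\mathcal Y_l\}$$
is a subspace of $\mathcal U$. We show that it is dense.

Let $\ell$ be a linear functional on $\mathcal U$ with $|\ell|\le N_p$ that vanishes on $\mathcal M$. Since $|\ell(u)|\le\|u\|_q$, there is $h\in L_p$ with $\ell(u)=\int uh$ for all compactly supported $u\in\mathcal U$. Since $|\ell(u)|\le\|u\|_\infty$, we have $h\in L_1$, and the representation extends to $\mathcal U$ by uniform approximation. Now $Th$ vanishes on all measurable subsets of every $\mathcal Y_l$. Hence $Th=0$, and $h=0$ by (a). The Hahn–Banach theorem gives the density of $\mathcal M$.

Thus (9) can be arranged with $p_j=p$, and Lemma 4.1 gives (c). If $D_1$ is identifiable, the same argument allows $p_j=1+1/(j+1)$. Lemma 4.1 then applies to every $p>1$. □

**Remark** If $f$ is known to vanish outside $[-B,B]$, Condition P is unnecessary. Indeed, we may redefine $K$ outside this interval so that it reports $X$ exactly, in a separate copy of $\mathbb R$. So the two hypotheses on $f$ in [6, Theorem 4.2], square integrability and a known compact support, give mean $L_p$-consistency for $1\le p\le2$ under every noise that identifies such densities. The level $j(n)$ now depends on the kernel through $M_j$.

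For independent additive noise, the same construction reaches $p=1$. The condition in the next theorem is the usual identifiability condition (see [7]), and the duality with $C_0(\mathbb R)$ is that of Blum and Susarla [10]. We include the result for comparison with [4, 6] and for use in Section 5.

**Theorem 4.3** *Let $Y=X+\epsilon$, where $\epsilon$ is independent of $X$ and has law $G$ with Fourier transform $\tilde G$. If the zero set of $\tilde G$ has empty interior, a single estimator* (10) *satisfies $E_f\|\hat f_n-f\|_p\to0$ for all $1\le p\le\infty$ and all $f\in D_p$. Otherwise no $D_p$ is identifiable.*

*Proof* Suppose that the zero set has empty interior. The operator $K$ maps $C_0(\mathbb R)$ into itself. If a finite signed measure $\mu$ annihilates its range, then $\mu*G=0$. So the continuous function $\tilde\mu$ vanishes on a dense set, and $\mu=0$. Hence the range is uniformly dense, (9) can be arranged with $p_j=1$, and Lemma 4.1 applies.

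If $\tilde G$ vanishes on an open interval $J$, it also vanishes on $-J$. There is a nonzero real Schwartz function $h$ whose Fourier transform is supported in $J\cup(-J)$. It lies in every $L_{(p)}$, and $Th=0$. □

## 5 Signal-dependent noise model

In this section $\Lambda$ is the inclusion of $L_{(p)}$ in $L_p$. Our examples consist of two successive stages of noise; for compositions of operators in the deterministic theory, see [21]. On one set, the first stage smooths the signal. A small amount of mass placed elsewhere can then imitate the effect of a large oscillation on that set.

**Lemma 5.1** *Let $1\le p\le\infty$, and let $A$ be a Borel set with $|A|>0$, which is an open interval if $p=\infty$. For $x\in A$, let $W_x$ have the law $N(x,\tau^2)$ with a fixed $\tau>0$, or let $A\subset(0,\infty)$ and $W_x$ be Poisson with mean $x$. Suppose that there are a Markov kernel $w\mapsto Q_w$ and a constant $C$ such that:*

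(a) *$K(x,\cdot)=E\,Q_{W_x}$ for $x\in A$;*

(b) *for every probability measure $\nu$ on $\mathbb R$ (on $\{0,1,\dots\}$ in the Poisson case), $\int Q_w\,\nu(dw)$ is a total variation limit of laws $Tg$ with $g\in D_p$ and $\|g\|_{(p)}\le C$.*

*Then no estimator is $L_p$-consistent in probability for every $f\in D_p$. If $p=1$, then $R^*=1$.*

*Proof* The density or mass function of $W_x$ has the form $k(x,w)=c(x)b(w)e^{\theta(x)w}$, where $c$ is positive and continuous and $\theta$ is strictly increasing. Put $q_h(w)=\int h(x)k(x,w)\,dx$.

Choose disjoint compact intervals $J_-,J,J_+$, in this order from left to right, each meeting $A$ in positive measure. Take a bounded $f\in D_p$ vanishing outside $A\cap J$. Take $g\in D_p$ vanishing outside $A$ and giving positive mass to both $J_-$ and $J_+$. Since $\theta$ is strictly increasing,
$$\sup_{x\in J}\frac{k(x,w)}{q_g(w)}\to0\qquad(|w|\to\infty).\tag{11}$$

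Let $\psi\ge0$ be continuous and $1$-periodic with $\int_0^1\psi=1$, and put $\delta=\int_0^1|\psi-1|$. For large $m$, define
$$f_m(x)=\frac{f(x)\psi(mx)}{\int f(u)\psi(mu)\,du}.$$
By the Riemann–Lebesgue lemma for periodic functions, $f_m\to f$ weakly in $L_1$, while $\|f_m-f\|_1\to\delta$. So $q_{f_m}\to q_f$ pointwise. The convergence is uniform on bounded sets, by equicontinuity in the normal case and by finiteness in the Poisson case. Together with (11), this gives
$$\sup_w\frac{|q_{f_m}(w)-q_f(w)|}{q_g(w)}\to0.$$

Fix $0<r<1$ and let $f'=(1-r)f_m+rg$. For large $m$, we have $\int_J|f'-f|\ge\delta-3r$ and
$$q_{f'}-(1-r)q_f=(1-r)(q_{f_m}-q_f)+rq_g\ge0.$$
This function has total mass $r$. By (a), there is thus a probability measure $\nu$ with
$$Tf'=(1-r)Tf+r\int Q_w\,\nu(dw).$$
By (b), $f'\in[B_{r'}(f)]$ with $r'=r(C+\|f\|_{(p)})$. Lemma 3.2 and Hölder's inequality give $\omega(f)\ge|J|^{1/p-1}\delta$.

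We may take $\delta$ arbitrarily close to $2$. Theorem 3.3 then gives the first assertion, and $R^*\ge1$ for $p=1$. The zero estimator has $L_1$ risk one. □

Consider the Gaussian model
$$Y=X+\sigma(X)Z,\qquad\sigma(x)=\begin{cases}\sigma_2,&x\in A,\\ \sigma_1,&x\notin A,\end{cases}\tag{12}$$
where $0<\sigma_1<\sigma_2$ and the Borel set $A$ are known. Here and below, $Z$ is standard normal and independent of the other variables. For recent work on the identifiability of location-scale Gaussian mixtures, see [22].

**Theorem 5.2** *In model* (12), *the following statements hold.*

(a) *For every $A$, the class $D_1$ is identifiable, and a single wavelet estimator* (10) *is mean consistent in $L_1$ and $L_p$ for all $1<p\le\infty$ and all $f\in D_p$.*

(b) *If $|A|=0$, or if $|J\setminus A|=0$ for some nonempty open interval $J$, then some estimator is mean $L_1$-consistent for every density.*

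(c) *For every other $A$, every sequence of estimators satisfies*
$$\sup_{f\in D_1}\ \limsup_{n\to\infty}E_f\|\hat f_n-f\|_1\ge1.\tag{13}$$

*Proof* Let $\gamma_s$ be the $N(0,s^2)$ density and $\tau^2=\sigma_2^2-\sigma_1^2$. The measure $Th$ has density $\gamma_{\sigma_1}*Sh$, where
$$Sh=hI_{A^c}+\gamma_\tau*(hI_A).$$
Gaussian convolution is injective on finite signed measures and produces real analytic functions.

(a) If $Th=0$, then $Sh=0$. For $|A|=0$ this means $h=0$. Otherwise the analytic function $\gamma_\tau*(hI_A)$ vanishes a.e. on $A$, hence everywhere. So $hI_A=0$, and then $h=0$. Condition P holds, and Theorem 4.2 applies.

(b) For $|A|=0$, use Theorem 4.3. Suppose that $|J\setminus A|=0$. Take $p=1$, let $f'\in[V_r(f)]$, and put $h=f'-(1-r)f$. Then $Th=\lim rTg_m$ for some densities $g_m$. Along a subsequence, $rg_mI_A$ and $rg_mI_{A^c}$ converge vaguely to finite nonnegative measures $\mu$ and $\nu$, with $\nu(J)=0$. Testing against $C_0(\mathbb R)$ and cancelling $\gamma_{\sigma_1}$ gives the identity of measures
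$$hI_{A^c}+\gamma_\tau*(hI_A)=\nu+\gamma_\tau*\mu.$$
On $J$, it reads $\gamma_\tau*(hI_A-\mu)=0$. By analyticity, $hI_A=\mu$, and therefore $hI_{A^c}=\nu$. Thus $h\ge0$ and $\int h=r$, so $\|f'-f\|_1\le2r$. Hence $\omega^*=0$, and Theorem 3.3 applies.

(c) Now $|A|>0$, and $A^c$ has positive measure in every interval. We apply Lemma 5.1 with $p=1$ and $Q_w=N(w,\sigma_1^2)$. Given $\nu$, let $g_l$ spread the mass $\nu([i/l,(i+1)/l))$ uniformly over $[i/l,(i+1)/l)\setminus A$, for each $i\in\mathbb Z$. Then
$$\|Tg_l-\gamma_{\sigma_1}*\nu\|_{TV}\le\sup_{|u|\le1/l}\|\gamma_{\sigma_1}(\cdot-u)-\gamma_{\sigma_1}\|_1\to0.\tag{14}$$
The lemma gives (13). □

**Remark** Part (c) applies to every Cantor set of positive measure, however small, and however close $\sigma_2$ is to $\sigma_1$. It is stronger than arbitrarily slow convergence: for any estimator and any $c<1$, there is one fixed density whose risk exceeds $c$ for infinitely many $n$.

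The next theorem shows that the failure is not caused by the discontinuity of $\sigma$. It also shows that none of the restrictions in the equivalence of Theorem 4.2 can be removed.

**Theorem 5.3** *There are noise kernels with each of the following properties.*

(a) *The variable $Y$ is real, its conditional density is positive and $C^\infty$ in $(x,y)$, Condition P holds, $D_1$ is identifiable, and* (13) *holds for all estimators.*

(b) *The variable $Y$ is integer valued, $D_1$ is identifiable, and* (13) *holds for all estimators.*

(c) *The class $D_1$ is identifiable, but for no $1\le p\le\infty$ is there an estimator that is $L_p$-consistent in probability on $D_p$.*

(d) *Condition P holds and $D_\infty$ is identifiable, but no estimator is $L_\infty$-consistent in probability on $D_\infty$.*

*Proof* By the Weierstrass theorem, a function $h\in L_1(0,1)$ is determined by the numbers
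$$c_m(h)=\int_0^1h(x)e^{-x}\frac{x^m}{m!}\,dx,\qquad m\ge0.$$
In each part we use the Poisson case of Lemma 5.1.

(a) Take a smooth $a:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and $a=1$ on $A=(1/3,2/3)$. Given $X=x$, let $W$ be Poisson with mean $x$ with probability $a(x)$, and let $W=x$ otherwise. Put $Y=W+Z$. The conditional density is positive and smooth, and Condition P holds.

The law of $Y$ determines that of $W$. The atoms of the latter determine $af$, and its absolutely continuous part is $(1-a)f$. So $D_1$ is identifiable. Take $Q_w=N(w,1)$. Since $a$ vanishes near the integers, densities concentrating at the integers verify hypothesis (b) of the lemma for $p=1$, as in (14).

(b) In the preceding model, observe only a variable that is conditionally Poisson with mean $e^Y$. Its generating function gives the Laplace transform of $e^Y$ on an interval, and hence the law of $Y$. A Markov kernel contracts total variation, so the lemma applies to the images of the laws $Q_w$.

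(c) For $x\in A=(0,1)$, let $W$ be Poisson with mean $x$, and put $W=0$ for $x=0$. Index the cells $[i,i+1)$, $i\ne0$, by the pairs $(m,l)$ with $m\ge0$ and $l\ge1$. On cell $(m,l)$, let $W$ be the increasing affine image of $X$ in $[m+2^{-l-1},m+2^{-l})$. Put $Y=W+Z$.

The atoms of the law of $W$ determine $f$ on $A$. Its absolutely continuous part determines $f$ elsewhere, because the image intervals are disjoint. Let $\chi_{ml}$ be the symmetric triangular density on cell $(m,l)$. The densities $g_l=\sum_m\nu(\{m\})\chi_{ml}$ lie in every $D_p$, have norm at most $2$, and satisfy $Tg_l\to\gamma_1*\nu$. The lemma applies with $Q_w=N(w,1)$.

(d) For $x\in A=(0,1)$, let $Y=2+W+U$, where $W$ is Poisson with mean $x$ and $U$ is an independent uniform variable on $[0,1)$. For $x\notin A$, let $Y=x$. Condition P holds, and $Th$ has density
$$hI_{A^c}+\sum_{m\ge0}c_m(h)I_{[m+2,m+3)}.$$
Suppose that this vanishes and $h$ is continuous. On $(1,\infty)$, the function $h$ then agrees a.e. with a step function that is zero on $(1,2)$. So all $c_m(h)$ vanish, and $h=0$.

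Let $Q_m$ be uniform on $[m+2,m+3)$. Any mixture of these laws has a density bounded by one and supported in $[2,\infty)$. Its convolutions with the uniform densities on $[0,1/l]$ belong to $D_\infty$, have norm one, are fixed by $T$, and converge to it in $L_1$. The lemma applies. □

**Remark** Part (b) is a counterexample to Theorem 1 of [11], and shows that no other estimator can restore that statement. The proof in [11] applies the open mapping theorem to $T$, whose range need not be closed.

Finally, we compare Theorem 3.3 with the criterion of [15]. The range of $K$ is *norming* if, for some $c>0$,
$$\sup\Big\{\int hKv:\ v\text{ bounded},\ \|Kv\|_\infty\le1\Big\}\ge c\|h\|_1\qquad\text{for all }h\in L_1.$$
We call an estimator *linear* if it equals $n^{-1}\sum_i\Phi_n(Y_i)$, where each $\Phi_n:\mathcal Y\to L_1$ is bounded and measurable. The estimators (10) are of this form.

**Theorem 5.4** *There is a kernel satisfying Condition P for which some estimator is mean $L_1$-consistent for every density, although no linear estimator has this property and the range of $K$ is not norming.*

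*Proof* Let $A_0\subset[0,1/3]$ be closed and nowhere dense with $|A_0|>0$. Put $A_j=j+A_0$ and $A=\bigcup_{j\ge1}A_j$. Given $X=x\in A_j$, $j\ge1$, let $W=x$ with probability $1/j$ and $W=x+1/2$ otherwise. For $x\notin A$, let $W=x$. Put $Y=W+Z$. Condition P holds, and $Th$ has density $\gamma_1*Sh$, where
$$Sh(x)=\begin{cases}h(x)/j,&x\in A_j,\ j\ge1,\\ h(x)+(1-1/j)h(x-1/2),&x\in A_j+1/2,\ j\ge1,\\ h(x),&\text{otherwise.}\end{cases}$$

(i) Let $f_k\in[V_{r_k}(f)]$ with $p=1$ and $r_k\to0$. Then $Sf_k\in[V_{r_k}(Sf)]$ in the model with additive standard normal noise. Theorems 4.3 and 3.3 give $\|Sf_k-Sf\|_1\to0$. By the formula for $S$, $f_k\to f$ in $L_1$ on every bounded interval. Since these functions are densities, $\|f_k-f\|_1\to0$. Thus $\omega^*=0$, and a consistent estimator exists.

(ii) Let $u_j$ be the uniform density on $A_j$, and put
$$h_j=u_j-(1-1/j)\,u_j(\cdot-1/2).$$
Then $\|h_j\|_1\ge1$ and $Sh_j=u_j/j$. As in (14), there are densities $g_l$ vanishing on $A$ with $Tg_l\to\gamma_1*u_j=jTh_j$. Hence $|\int h_jKv|\le\|Kv\|_\infty/j$ for every bounded $v$, so the range of $K$ is not norming.

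Suppose that a linear estimator were mean consistent for every density. The bounded operators $H_nh=\int\Phi_n\,d(Th)$ would satisfy $H_nf\to f$ for all densities, and hence $H_nh\to h$ for all $h\in L_1$. By the uniform boundedness principle, $\|H_n\|\le C$ for all $n$. Therefore
$$\|H_nh_j\|_1=\frac1j\lim_{l\to\infty}\|H_ng_l\|_1\le\frac Cj.$$
Letting $n\to\infty$ gives $1\le C/j$ for every $j$, which is impossible. □
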